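# Generic Uniqueness of Optimal Persuasion for All Priors with a Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a generic sender's payoff makes the solution to a Bayesian persuasion problem unique for all priors with a density at once. If the payoff is a bounded upper semicontinuous function of the posterior mean, the answer is yes in every dimension: it suffices to add almost any polynomial of degree five. For smooth state-dependent payoffs, and a receiver described by a nondegenerate first-order condition, the answer is yes when the state has at least twice the dimension of the action. When state and action are both scalar the answer is no. For every such receiver there is an open set of payoffs, each of which has several solutions at some prior with bounded density.

Keywords: Linear Programming, Bayesian Persuasion

JEL numbers: C61, D83

## 1 The problem

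Let $\Omega\subset\mathbf R^n$ be compact and convex, with nonempty interior. A state $\omega\in\Omega$ is drawn from a prior $\mu$, and a sender commits to a signal about it, as in Kamenica and Gentzkow [6]. *Throughout, priors have a Lebesgue density.* If the sender's payoff is a function $u$ of the posterior mean, she chooses the distribution $\nu$ of that mean to solve

$$\max_\nu\int u\,d\nu\quad\text{s.t.}\quad\int\phi\,d\nu\le\int\phi\,d\mu\ \text{ for all continuous convex }\phi.\tag{P}$$

**Proposition 1** *Let $u$ be bounded and upper semicontinuous. For almost every polynomial $v$ of degree at most five, the payoff $u+v$ has the following property. For every prior, problem P has exactly one solution. This solution discloses a cell of a partition of $\mu$-almost all of $\Omega$ into convex sets, and induces at most $n+1$ posterior means in each cell. The payoffs with this property contain a dense $G_\delta$ subset of $C^r(\Omega)$ for each $r=0,1,\dots,\infty$.*

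We next allow general preferences. Let the action set $A\subset\mathbf R^d$ be compact and convex, with nonempty interior. A receiver with belief $m$ takes the action $a(m)$ that solves $\int g(a,\omega)\,dm=0$, where $g:A\times\Omega\to\mathbf R^d$ is, for instance, his marginal utility. We assume that $g$ is $C^\infty$, that $D_ag+D_ag^T$ is negative definite, that $D_\omega g$ has rank $d$, and that $a(m)$ exists and is interior for every $m$. A sender with payoff $V(a,\omega)$ chooses a distribution $\pi$ on $A\times\Omega$ with state marginal $\mu$ to solve

$$\max_\pi\int V\,d\pi\quad\text{s.t.}\quad\int\phi(a)\cdot g(a,\omega)\,d\pi=0\ \text{ for all continuous }\phi.\tag{G}$$

Both problems have solutions, by compactness.

**Proposition 2** *Let $n\ge2d$ and let $V$ be $C^\infty$. For almost every polynomial $v$ of degree at most $8d+5$, the payoff $V+v$ has the following property. For every prior, problem G has exactly one solution, and under it the action is a function of the state. The payoffs with this property contain a dense $G_\delta$ subset of $C^\infty(A\times\Omega)$.*

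**Proposition 3** *Let $n=d=1$. For every $g$ as above there is a nonempty open subset of $C^5(A\times\Omega)$ in which each payoff admits a prior, with bounded density, at which problem G has two solutions with different distributions of actions.*

With a scalar action, then, generic smooth payoffs give uniqueness in G for all priors if and only if $n\ge2$.

The question comes from Persico [12]. For a linear program with one constraint, he shows that the solution is unique unless a supporting line touches a certain curve three times, and that this is nongeneric. His exceptional set does not depend on the right-hand side. Here the right-hand side is the prior, which is infinite dimensional. For one fixed right-hand side generic uniqueness is standard, but the exceptional set then moves with it. See the appendix of McCann and Rifford [10], whose main subject is uniqueness for all marginals in optimal transport.

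The prices and convex cells of Section 2 are those of Dworczak and Martini [3] and Dworczak and Kolotilin [2]. The latter obtain uniqueness for differentiable $u$ by excluding certain hyperplanes tangent at two points. Such hyperplanes can survive perturbation, so their condition is not generic. The bound $n+1$ is a generic, multidimensional version of bi-pooling [1, 7]. Problem G is studied by Kolotilin, Corrao and Wolitzky [8] under twist conditions, and by Malamud and Schrimpf [9], who consider deterministic signals. The first-order condition in Lemma 7 is of the kind used there.

## 2 Characterization of the solutions to problem P

Call an affine function $\ell$ an *upper tangent* of $u$ at an interior point $x$ if $\ell(x)=u(x)$ and $u\le\ell+K|\cdot-x|^2$ on $\Omega$ for some $K$. Since $u$ is bounded, it is enough to check this near $x$. Let $\mathcal T$ be the set of bounded upper semicontinuous payoffs for which one affine function is an upper tangent at each point of an affinely dependent set.

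**Lemma 4** *Every bounded upper semicontinuous $u\notin\mathcal T$ has the property stated in Proposition 1.*

**Proof:** Fix $\mu$, and let $O$ be the interior of the convex hull of its support. Then $\mu(O)=1$. By the minimax theorem, the value of P is the infimum of $\int p\,d\mu$ over continuous convex $p\ge u$. Take a minimizing sequence $p_j$.

For $x$ in a compact subset of $O$, the half-spaces with $x$ on their boundary have mass bounded away from zero. On one of them $p_j\ge p_j(x)$, and everywhere $p_j\ge\inf u$. Hence the $p_j$ are locally bounded on $O$. A subsequence converges there to a convex $p\ge u$, and by Fatou's lemma $\int p\,d\mu$ is at most the value of P.

Let $\nu$ be any solution. By Strassen's theorem [13] there are random variables $X\sim\nu$ and $\omega\sim\mu$ with $E[\omega\mid X]=X$. Then $X\in O$, and the inequalities $Eu(X)\le Ep(X)\le Ep(\omega)$ must be equalities. So, almost surely,

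$$u(X)=p(X)=E[p(\omega)\mid X].$$

Given $X=x$, every affine function that supports $p$ at $x$ therefore also supports it at $\omega$, almost surely. By Alexandrov's theorem, $p$ has a second-order expansion at almost every $\omega$. It follows that $p$ is differentiable at $X$ and that

$$Y:=\nabla p(\omega)=\nabla p(X).$$

Let $\ell_y$ be the supporting function of $p$ with slope $y$. The mean of a distribution on $\mathbf R^n$ lies in the convex hull of any set of full measure. Hence almost every $x$ is a finite convex combination $\sum t_i\omega_i$ of points at which $\ell_{\nabla p(x)}$ supports $p$ and $p$ has a second-order expansion. For small $h$,

$$u(x+h)\le\sum t_i\,p(\omega_i+h)\le\ell_{\nabla p(x)}(x+h)+K|h|^2.$$

Thus $\ell_Y$ is an upper tangent of $u$ at $X$.

Given $Y=y$, the variable $X$ is confined to the points at which $\ell_y$ is an upper tangent, and these are affinely independent. Its conditional law is therefore determined by its conditional mean. That mean is $E[\omega\mid Y=y]$, because $Y$ is a function of $X$. The joint law of $(\omega,Y)$ does not depend on $\nu$, so $\nu$ is unique. The cells are the convex sets $\{\omega:\partial p(\omega)=\{y\}\}$. $\diamondsuit$

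## 3 Characterization of the set $\mathcal T$

Sard's theorem does not apply to payoffs this rough. We use instead a theorem of Ewald, Larman and Rogers [4]: *the directions of the line segments in the boundary of a convex body form a null subset of the unit sphere.* Its link with differences of convex functions is due to Pavlica and Zajíček [11], and we need it in the following form.

**Lemma 5** *Let $F^+,F^-$ be real functions on a subset of $\mathbf R^N$. Consider the pairs of affine functions $\ell^\pm\ge F^\pm$ for which both inequalities are equalities at one common point. The differences $\ell^+-\ell^-$ form a null subset of $\mathbf R^{N+1}$.*

**Proof:** It suffices to treat a bounded family of pairs. Let $C\subset\mathbf R^{N+2}$ be the closed convex hull of all the points $(\ell^+,1)$ and $(\ell^-,0)$. For a pair with common contact point $w$, the nonconstant affine function

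$$(\ell,s)\mapsto\ell(w)-sF^+(w)-(1-s)F^-(w)$$

is nonnegative on $C$ and vanishes on the segment from $(\ell^-,0)$ to $(\ell^+,1)$. A translate of this segment lies in the boundary of the sum of $C$ and the unit ball. Its direction is $(\ell^+-\ell^-,1)$, so the theorem applies. $\diamondsuit$

**Lemma 6** *The set $\mathcal T$ is a countable union of sets closed in the supnorm. For each bounded upper semicontinuous $u$, we have $u+v\notin\mathcal T$ for almost every polynomial $v$ of degree at most five.*

**Proof:** Only sets of at most $n+2$ points matter. Bound $K$ and $\ell$, and keep the points a fixed distance from each other and from the boundary. By compactness and upper semicontinuity, the corresponding part of $\mathcal T$ is closed. This proves the first claim, and justifies the use of Fubini's theorem below.

A minimal affinely dependent set $x_1,\dots,x_k$ has $3\le k\le n+2$. It carries unique nonzero coefficients with $t_1=1$, $\sum t_i=0$ and $\sum t_ix_i=0$. These configurations $(x,t)$ form a manifold, of dimension $N$ say. For a function $f$ on $\Omega$, define $\hat f=\sum t_if(x_i)$ on this manifold. Note that $\hat\ell=0$ for affine $\ell$.

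Quintics can take arbitrary values and gradients at $x_1,\dots,x_k$. To see this, fix $i$ and split the other points into two nonempty groups. By minimality there are affine $l_1,l_2$, each vanishing on one group and equal to 1 at $x_i$. Now multiply $(l_1l_2)^2$ by an arbitrary affine function.

Consequently $\hat v$ can be given any value and differential at a given configuration. So there are quintics $v_0,\dots,v_N$ such that, near that configuration, $\hat v_0>0$ and the functions $w_j=\hat v_j/\hat v_0$, $j\ge1$, are coordinates. Countably many closed balls in such coordinates cover the manifold. Fix one of them.

Write $v=\tilde v+\sum_{j\ge0}c_jv_j$, with $\tilde v$ in a complementary subspace. Fix $\tilde v$, let $f=u+\tilde v$, and put

$$F^\pm=\frac1{\hat v_0}\sum_{\pm t_i>0}|t_i|\,f(x_i).$$

Suppose $\ell$ is an upper tangent of $u+v$ at all the points $x_i^0$ of a configuration $w^0$ in the ball. Then

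$$f\le\psi_i:=\ell-\sum c_jv_j+K|\cdot-x_i^0|^2,$$

with equality at $x_i^0$. Replacing $f(x_i)$ by $\psi_i(x_i)$ gives smooth functions $G^\pm\ge F^\pm$, with equality at $w^0$, such that

$$G^+-G^-=-c_0-\sum_{j\ge1}c_jw_j+O(|w-w^0|^2).$$

For some integer $K'$, both functions $G^\pm-K'|w|^2$ are concave on the ball. Their tangents $\ell^\pm$ at $w^0$ lie above $F^\pm-K'|w|^2$, touch at $w^0$, and differ by $-c_0-\sum c_jw_j$. The functions $F^\pm$ do not depend on $c$. Lemma 5, applied for each $K'$, confines $c$ to a null set. $\diamondsuit$

## 4 Characterization of the solutions to problem G

For $s=(a,q)\in A\times\mathbf R^d$ put

$$L(s,\omega)=V(a,\omega)+q\cdot g(a,\omega).$$

Let $S$ be a compact set of such pairs, with interior actions. Call an interior state $\omega$ a *tie* of $S$ if $L(\cdot,\omega)$ is maximized over $S$ at two points $s,s'$ with $a\ne a'$ and $\nabla_\omega L(s,\omega)=\nabla_\omega L(s',\omega)$.

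**Lemma 7** *If the ties of every $S$ form a null set, then $V$ has the property stated in Proposition 2.*

**Proof:** For a positive measure $m$ let $U(m)=\int V(a(m),\omega)\,dm$. Let $s(m)=(a(m),q)$, where $q$ solves $\int\nabla_aL\,dm=0$. By the implicit function theorem, the derivative of $U$ at $m$ in the direction $m'$ is $\int L(s(m),\omega)\,dm'$. Our assumptions bound $q$ and the second derivative of $U$, uniformly over measures of mass between $1/2$ and $2$.

Let $\pi=\alpha(da)\,m_a(d\omega)$ be a solution. Write $s_a=s(m_a)$, and let $S$ be the support of the law of $s_a$. Draw $(a,\omega)$ from $\pi$ and, independently, $a'$ from $\alpha$. Send the message $a$, except that if $L(s_{a'},\omega)>L(s_a,\omega)$, send $a'$ with probability $\varepsilon$. This changes each $m_a$ by $\varepsilon$ times a signed measure of norm at most 2. Once the receiver best responds, the sender gains

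$$\varepsilon\,E\big[L(s_{a'},\omega)-L(s_a,\omega)\big]^++O(\varepsilon^2).$$

So the expectation vanishes, and $s_a$ maximizes $L(\cdot,\omega)$ over $S$ for $\pi$-almost every $(a,\omega)$.

The function $\max_SL(s,\cdot)$ is Lipschitz. At its points of differentiability, all maximizers have the same $\nabla_\omega L$. Since ties are null, the action is a function of the state. This holds for every solution, and it would fail for the average of two distinct ones. $\diamondsuit$

The next proof follows the induction in the usual proof of Sard's theorem. Dimensions of sets are Hausdorff dimensions.

**Lemma 8** *Let $\Phi,\Pi$ be $C^\infty$ maps from a manifold $\mathcal M$ to Euclidean spaces, and let $Z\subset\mathcal M$. Suppose there is no smooth curve $\gamma$ with $\gamma(0)\in Z$ and $(\Pi\circ\gamma)'(0)\ne0$ such that all derivatives of $\Phi\circ\gamma$ vanish at 0. Then $\dim\Pi(Z)\le\dim\Phi(Z)$.*

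**Proof:** We use induction on $e=\dim\mathcal M$, the case $e=0$ being trivial. The hypothesis passes to submanifolds, so we may discard the part of $Z$ lying on countably many smooth hypersurfaces.

Consider the points of $Z$ where $D\Phi$ has a given rank $r$. Use local coordinates $(b,t)$, where $b$ consists of $r$ components of $\Phi$. At these points $\partial_t\Phi=0$.

If a smooth function vanishes at a point but some iterated $t$-derivative does not, the point lies on the regular zero set of the function or of one of its derivatives. We may therefore assume that all $t$-derivatives of $\Phi$ vanish. The hypothesis then gives $\partial_t\Pi=0$, and in the same way we may assume that all $t$-derivatives of $\Pi$ vanish. The remaining points of a compact coordinate box satisfy, for every $k$,

$$|\Pi(b,t)-\Pi(b',t')|\le C_k\big(|b-b'|+|t-t'|^k\big).$$

Those whose $b$ lies in a set of diameter $\delta$ have an image covered by $O(\delta^{-e/k})$ sets of diameter $O(\delta)$. So the whole image has dimension at most $\dim\Phi(Z)+e/k$. Let $k\to\infty$. $\diamondsuit$

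**Lemma 9** *Let $V$ be $C^\infty$. For almost every polynomial $v$ of degree at most $8d+5$, under the payoff $V+v$ the ties of every $S$ have dimension at most $2d-1$. The same holds for a dense $G_\delta$ set of payoffs in $C^\infty$.*

**Proof:** At a tie, write $\nabla_sL(s,\omega)=\rho\theta$, where $\theta=(\theta_a,\theta_q)$ is a unit vector. Then $g(a,\omega)=\rho\theta_q$, and the vector

$$\mathcal E=\big(L(s,\omega)-L(s',\omega),\ \ \nabla_\omega L(s,\omega)-\nabla_\omega L(s',\omega),\ \ \nabla_aL(s,\omega)-\rho\theta_a\big)$$

vanishes. It has $1+n+d$ components.

First take $\rho=0$. The triples $(s,s',\omega)$ with $a\neq a'$ and $g(a,\omega)=0$ form a manifold of dimension $3d+n$, and $\mathcal E$ is a submersion in $v$. By the transversality theorem, for almost every $v$ all zeros of $\mathcal E$ on this manifold are regular. They then form a set of dimension at most $2d-1$.

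If $\rho>0$, maximality gives $\theta\cdot(\tilde s-s)\le K|\tilde s-s|^2$ for all $\tilde s\in S$ and some $K$. The pairs $(s,\theta)$ with this property form the unit normal bundle of $S$. For any closed subset of $\mathbf R^{2d}$, this bundle is covered by countably many Lipschitz images of subsets of $\mathbf R^{2d-1}$ [5].

Let $\mathcal M$ be the manifold of tuples $(s,\theta,\rho,s',\omega)$ with $a\ne a'$ and $g(a,\omega)=\rho\theta_q$. Its dimension is $5d+n$. Let $Z$ be the subset where $\mathcal E=0$ and $(s,\theta)$ is in the normal bundle. Lemma 8, with $\Phi=(s,\theta,\mathcal E)$ and $\Pi=\omega$, finishes the argument once we prove the following claim, in which $S$ does not appear.

*Let $k=4d+1$. For almost every $v$, no curve in $\mathcal M$ with $\dot\omega(0)\neq0$ has $(s,\theta)$ constant and $\mathcal E=0$, both up to $O(t^{k+1})$.*

Parametrize the curve by one coordinate of the state, say $t=\omega_1-\omega_1(0)$. The map $\mathcal M\to(s,\theta)$ is a submersion with fibers of dimension $n+d+1$. So the Taylor polynomials of order $k$ of curves with $(s,\theta)$ constant depend on $5d+n+(n+d)k$ parameters. Let $j\le k$ be the number of initial derivatives of $a'(t)$ that vanish at 0. For given $j$, the parameters form a manifold of dimension at most

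$$5d+n+(n+d)k-j.\tag1$$

The condition $\mathcal E=O(t^{k+1})$ is a system of affine equations in $v$, and we bound its rank. Polynomials of degree $2k+3=8d+5$ can match arbitrary functions to order $k+1$ at two points. With $b$ as the action variable, match

$$(b-a)\cdot B(t)\quad\text{at }(a,\omega(0)),$$

$$(b-a'(t))\cdot\tilde B(t)+C_1(t)+\sum_{i\ge2}(\omega_i-\omega_i(t))C_i(t)\quad\text{at }(a'(0),\omega(0)).$$

The function $B$ moves the last $d$ components of $\mathcal E$ freely. Along the curve $(a'(t),\omega(t))$ we have $v=C_1$ and $\partial_{\omega_i}v=C_i$ for $i\ge2$, while

$$\partial_{\omega_1}v=\dot C_1-\sum_{i\ge2}\dot\omega_iC_i-\dot a'\cdot\tilde B.$$

The rank is therefore at least $(n+d)(k+1)+k-j$, which exceeds (1). So the pairs (parameters, $v$) that solve the system lie in countably many manifolds of dimension smaller than that of the space of $v$'s. This proves the claim.

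Finally, the payoffs that admit such a curve, or a nonregular zero in the case $\rho=0$, form a countable union of closed sets, because the parameters range over $\sigma$-compact spaces. We have just shown that the complement is dense. $\diamondsuit$

## 5 Construction of multiple solutions to problem G

Now let $n=d=1$. We build long chains of two-state pools, all optimal at the same prices, in which consecutive pools share a state. Apart from the ends, the odd pools and the even pools of a chain use up the same states. The difficulty is to make the chains fill a set of positive measure for every payoff in an open set. We do this scale by scale, in the spirit of cutting and stacking in ergodic theory.

The *graph* of a function $f$ will mean the curve $(x,f'(x),f(x))$ in the space of triples $\xi=(x,w,z)$. A *contact map* is a diffeomorphism that multiplies $dz-w\,dx$ by a function $\kappa$, its *factor*. It sends graphs to graphs, provided the image projects diffeomorphically to the $x$-axis. The contact maps near the identity are the maps $[h]:(x,w,z)\mapsto(X,W,Z)$ given by

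$$X=x+h_W,\qquad Z=z+Wh_W-h,\qquad\kappa w=W+h_x,\qquad\kappa=1-h_z,\tag2$$

with $h=h(x,W,z)$. To see this, put $h=z-Z+W(X-x)$ and differentiate.

Write $\|\cdot\|_r$ for the $C^r$ norm. Suppose the $h_i$ are supported in a fixed ball and $E=\sum\|h_i\|_4$ is small. Then a composition of the maps $[h_i]^{\pm1}$ equals $[h]$, where

$$\|h\|_4=O(E),\qquad\Big\|h-\sum\pm h_i\Big\|_3=O(E^2).\tag3$$

Indeed, by (2), $\|h\|_4$ is comparable to the $C^3$ norm of the pair $([h]-\mathrm{id},\log\kappa)$. By the chain rule, the pair of the composition is $O(E)$ in $C^3$, and it is the sum of the individual pairs up to $O(E^2)$ in $C^2$. Up to the same error, (2) recovers $h$ and $dh$ linearly from the pair.

Let $\tau_t$ translate $x$ by $t$, and let $D_\lambda(x,w,z)=(\lambda x,\lambda w,\lambda^2z)$. Then

$$[h]\tau_t=\tau_t[h\circ\tau_t],\qquad\tau_t[h]=[tW+h],\qquad D_\lambda^{-1}[h]D_\lambda=[\lambda^{-2}h\circ D_\lambda].$$

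Give $x^iW^jz^l$ the *weight* $i+j+2l$. There are 13 monomials of weight at most 3. Let $Jh$ be the part of the Taylor expansion of $h$ at 0 formed by them. On bounded sets, Taylor's theorem gives

$$\|\lambda^{-2}(h-Jh)\circ D_\lambda\|_4=O(\lambda^2\|h\|_4).\tag4$$

Let $k_0$ be large. For $k\ge k_0$ put

$$Q=2^k,\qquad\lambda=\lambda_k=Q^{-16},\qquad M=Q^{13},\qquad N=Q^{14},\qquad\sigma=Q^3\varepsilon_k,$$

where $\varepsilon_{k_0}=2^{-100k_0}$ and $\varepsilon_{k+1}=Q^{-7}\varepsilon_k$. Thus $\varepsilon_k\le Q^{-100}$. Constants in $O(\cdot)$ do not depend on $k$ or $k_0$. Fix a smooth $\chi$ that equals 1 on the ball of radius 2 and is supported in the ball of radius 3.

A *kit of level $k$* contains one map $\tau_t[h]$ for each *label* $(t,h^0)$ below. Here $h$ is supported in the ball of radius 3, and $\|h-\chi h^0\|_4\le\varepsilon_k$. The labels are:

- the *plain step* $(\lambda,0)$;
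- the *controls* $(\lambda,\pm\sigma\mathfrak m)$, for each of the 13 monomials $\mathfrak m$;
- the *shifts* $(\lambda\pm2^{-j},0)$, for $\sigma\le2^{-j}\le\lambda Q^{-2}$;
- the *returns* $(-M\lambda,0)$ and $(-N\lambda,0)$.

There are $O(k^2)$ labels.

A *track* is a sequence $F_0,\dots,F_{B-1}$ of members of the kit, other than returns. It is divided into consecutive *runs*, one for each label of level $k+1$. The last run belongs to the plain step and has length $N$. The others have length $M$, so $B=N(1+O(k^2/Q))$. Given a starting point $|x_0|\le1/2$, put

$$\Psi_0=\tau_{x_0}D_\lambda,\qquad\Psi_{i+1}=F_i\Psi_i.$$

The run from index $b$ to index $e$ *induces* the map $\Psi_b^{-1}R\,\Psi_e$, where $R$ is the return that matches its length.

**Lemma 10** *For every kit of level $k$ and every $x_0$, there is a track whose induced maps agree on the unit ball with a kit of level $k+1$. Each run contains at most two shifts, and only plain steps after its first $M$ places.*

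**Proof:** We fill the runs in order. Let the current run have label $(\bar t,\bar h)$. The number $\lambda\bar t$ is a sum of at most two signed powers of 2, each at most $\lambda Q^{-2}$ in size. Supply those of size at least $\sigma$ by shifts at the start of the run. Call their sum $t$, and put $t^*=\lambda\bar t-t$, so that $|t^*|\le2\sigma$. All other places will hold plain steps or controls. This fixes the accumulated translations $x_i$, starting from $x_0$.

Let $h_i$ be the function attached to $F_i$. By (3), the induced map is $D_\lambda^{-1}\tau_t[H]D_\lambda$, where $\|H\|_4=O(N\sigma)$ and, in $C^3$,

$$H=\sum_{b\le i<e}h_i\circ\tau_{x_i}+H_0+O(N^2\sigma^2).$$

The term

$$H_0=h_R\circ\tau_{x_e}+\sum_{i<b}(h_i\circ\tau_{x_i}-h_i\circ\tau_{x_i+t})$$

is already fixed, and $\|H_0\|_3=O(\sigma)$. Also $N^2\sigma^2\le\sigma\lambda^3$.

Our target is the polynomial $T=t^*W+\lambda^2\bar h\circ D_\lambda^{-1}$, whose coefficients are $O(Q^9\sigma)$. We will arrange that

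$$\text{the coefficients of weight }r\text{ in }JH-T\text{ are }O(Q^5\sigma\lambda^{3-r}).\tag5$$

By (4), the induced map is then $\tau_{\bar t}[\tilde h]$, where on the ball of radius 3

$$\|\tilde h-\bar h\|_4=O(Q^5\sigma\lambda+N\sigma\lambda^2)=O(\varepsilon_{k+1}/Q).$$

So $\tau_{\bar t}[\chi\tilde h]$ is the required member of the new kit.

To obtain (5) we use Prouhet–Thue–Morse sign patterns. Write the functions of the two controls for $\mathfrak m$ as $c\pm f$. In $C^4$ we have $c=O(\varepsilon_k)$ and $f=\sigma\chi\mathfrak m+O(\varepsilon_k)$. A *switch* with gaps $n_1,\dots,n_j$ occupies the places $i+\sum_{l\in I}n_l$, for $I\subset\{1,\dots,j\}$. It puts there the control with sign $\pm(-1)^{j-|I|}$. Its contribution to the sum is a fixed term $O(\varepsilon_k)$ plus the finite difference in $x$

$$\pm(\Delta_{n_1\lambda}\cdots\Delta_{n_j\lambda}f)\circ\tau_{x_i},\tag6$$

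whose sign we may choose.

We use thirteen tiers of switches. Tier 0 has $j=0$, and $Q^{12}$ switches per monomial. For $1\le j\le3$ and $1\le l\le4$, tier $4(j-1)+l$ has $Q^5$ switches per monomial. Their first $j-1$ gaps are $1,\dots,2^{j-2}$, and their last gap is $2^{j-1}Q^{16-4l}$. In tier $s$ the product $\rho_s=(n_1\lambda)\cdots(n_j\lambda)$ is of order $Q^{-4s}$.

Each switch has at most 8 places and diameter $O(Q^{12})$, and $O(Q^{12})$ places are needed in all. So the switches can be put one by one, without overlap, among the first $M$ places. The remaining places hold plain steps. Without the terms (6), the discrepancy from $T$ is $O(N\varepsilon_k+Q^9\sigma)=O(Q^{11}\sigma)$.

Now add the terms (6), tier by tier. In weights at most $3-j$, such a term equals

$$\pm\sigma\rho_s\big((\partial_x^j\mathfrak m)\circ\tau_{x_0}+O(Q^{-2})\big).$$

The polynomials $(\partial_x^j\mathfrak m)\circ\tau_{x_0}$ span those of weight at most $3-j$, uniformly in $x_0$. Suppose first that the signs may be replaced by numbers in $[-1,1]$. Then tier 0 can cancel the initial discrepancy. Tier $s\ge1$ has a range of order $Q^5\sigma\rho_s$ in weights at most $3-j$, so it can cancel a discrepancy $O(\sigma\rho_{s-1})$ there.

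An extreme solution of these at most 13 linear equations has at most 13 entries other than $\pm1$. Rounding them leaves a discrepancy $O(\sigma\rho_s)$, and we pass to the next tier.

Weight $r$ is corrected for the last time by tier $4(3-r)$, which leaves $O(\sigma\lambda^{3-r})$. Each of the $O(Q^5)$ later switches has at least $3-r$ bounded gaps, and so changes that weight by $O(\sigma\lambda^{3-r})$. This proves (5). $\diamondsuit$

A *path* is a finite sequence of distinct points, each obtained from the previous one by a member of the kit (a forward move) or by its inverse (a backward move). Its points carry positive *masses*, and each move divides the mass by the factor of the map applied.

**Lemma 11** *Let $k_0\le k<K$ and $\Lambda=\lambda_k\cdots\lambda_{K-1}$. For every kit of level $k$ there is a $C^2$ function $f$, vanishing outside $I=\{|x|\le\frac12-\frac1Q\}$, with $|f''|\le1/Q$, whose graph over $I$ contains at most $2^{-K}/\Lambda$ disjoint paths such that:*

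*(i) the $x$-coordinates of their points are at least $(1-1/Q)\Lambda$ apart;*

*(ii) at least $(1-Q^{-1/2})/\Lambda$ of their moves are forward plain steps;*

*(iii) all masses lie in $[e^{-1/Q},e^{1/Q}]$.*

**Proof:** We use downward induction on $k$. Fill $I$ with tracks from Lemma 10, with starting points $(B+2)\lambda$ apart. There is room for $(1-O(k^2/Q))/(N\lambda)$ of them. For each track, take the function $\bar f$ and the paths of its induced kit. If $k=K-1$, take instead $\bar f=0$ and the single point 0, with mass 1.

By (3), $\Psi_i=\tau_{x_i}[H_i]D_\lambda$ with $\|H_i\|_4=O(\lambda^5)$. So $\Psi_i$ sends the graph of $\bar f$ to that of a function $f_i$ with $|f_i''|\le1/(2Q)+O(\lambda^5)$. Where $|x-x_i|\ge\lambda(\frac12-\frac1{3Q})$, the $C^2$ norm of $f_i$ is $O(\lambda^5)$. Cut $f_i$ off between that distance and $\lambda(\frac12-\frac1{4Q})$. This changes its second derivative by $O(\lambda^3Q^2)$. Consecutive $x_i$ are at least $\lambda(1-Q^{-2})$ apart, so the resulting functions have disjoint supports. Let $f$ be their sum over all tracks.

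Each path point $\xi$ of level $k+1$ has a string of copies $\Psi_0\xi,\dots,\Psi_B\xi$ on the graph of $f$, joined by the maps $F_i$. A relation $\xi'=\Psi_b^{-1}R\,\Psi_e\xi$ says that $R$ joins $\Psi_e\xi$ to $\Psi_b\xi'$. Lift each path by starting at index 0, using these returns, and walking monotonically along a string between one return and the next. If $k=K-1$, use the whole string as the path.

Give $\Psi_i\xi$ the mass of $\xi$ divided by the factor of $[H_i]$ at $D_\lambda\xi$. Factors multiply under composition, so these masses obey the rule for paths, and (iii) holds. Each $\Psi_i$ multiplies horizontal distances on the graph by $\lambda(1+O(\lambda^5))$. Copies under different maps $\Psi_i$ are at least $\lambda/(2Q)$ apart, and at least $\lambda(1-1/Q)$ apart if $k=K-1$. This gives (i). The bound on the number of paths holds because there are at most $1/(N\lambda)$ tracks.

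Finally, a forward plain move from $\xi$ leaves its string at index $B$. The lift cannot have entered at $B$, since the predecessor and the successor of $\xi$ would then coincide. So it entered at or before $B-N$, and made at least $N-M$ forward plain steps. The total number of these is at least

$$\big(1-O(k^2/Q)\big)\big(1-(2Q)^{-1/2}\big)/\Lambda,$$

which gives (ii). $\diamondsuit$

It remains to find a kit inside problem G. A *block* is a neighborhood of a point $(a,\omega)$ at which $g\neq0$, with coordinates $(y,x)$ centered there and a payoff $V$ close to $-\frac12(x-y)^2$. Relate a state triple $(x,w,z)$ to an action triple $(y,\eta,\zeta)$ by

$$z=V+\zeta g,\qquad w=V_x+\zeta g_x,\qquad0=V_y+\zeta g_y+\eta g.\tag7$$

These are the envelope conditions that link the graph of a multiplier $q(a)$ to the graph of the price $p(\omega)=\max_a[V+qg]$. Near the origin each triple is a diffeomorphic function of $(x,y,\zeta)$, and

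$$dz-w\,dx=g\,(d\zeta-\eta\,dy).\tag8$$

So a block defines a contact map.

Fix interior points with $g(a_*,\omega_-)<0<g(a_*,\omega_+)$. A *loop* has states $\omega_0=\omega_4=\omega_-$, a state $\omega_2$ near $\omega_-$, states $\omega_1,\omega_3$ near $\omega_+$, and actions $a_1,\dots,a_4$ near $a_*$. It has eight blocks, centered at $(a_i,\omega_{i-1})$ and $(a_i,\omega_i)$. Each block has its own payoff, equal to $-\frac12(x-y)^2$ plus a small polynomial of degree at most three. Composing the eight maps in the order $\omega_0,a_1,\omega_1,\dots,a_4,\omega_4$ gives the *loop map*.

From now on $k=k_0$, and $o(1)$ refers to $k_0\to\infty$. Put $\beta=Q^{-60}$ and $\gamma=k_0^{-4}$.

**Lemma 12** *For each label $(t,h^0)$ there is a loop whose map $F$ satisfies $D_\beta^{-1}FD_\beta=\tau_t[\tilde h]$, with $\|\tilde h-h^0\|_4=O(\beta^2)$ on the ball of radius 3. The added polynomials have coefficients $o(1)$, and their constant and linear coefficients are $O(Q^{-37})$. Apart from the common state $\omega_-$, the states of all the loops are distinct. Distinct states are more than $4\gamma$ apart, and so are all the actions.*

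**Proof:** Write $F=[h]$. Consider first the degenerate loop in which $a_i=a_*$, $\omega_2=\omega_-$, $\omega_1=\omega_3=\omega_+$, and nothing is added to the payoffs. Its map is the identity.

Perturb the payoffs of its first two blocks in the directions $v_1(x,y)$ and $v_2(x',y)$, where $x'$ is the coordinate at $\omega_1$. Let $g_1,g_2$ denote $g$ on these blocks. A perturbation $sv$ adds $v\,ds$ to the right side of (8). It follows that the first variation of $h$ is

$$g_1\,\big(v_1/g_1-v_2/g_2\big).$$

Use the coordinates $(x,y,\zeta)$, with weights $1,1,2$. By (7), they define the same functions of weight at least 4 as $(x,w,z)$ do. Also by (7), at the origin

$$\partial_xx'=g_2/g_1\ne0,\qquad\partial_\zeta x'=(g_2/g_1)\,\partial_yg_1-\partial_yg_2>0.$$

Hence $v_2$ can give any coefficients to $\zeta,\zeta x,\zeta y$, and $v_1$ can then give any coefficients to the monomials in $x,y$. So $Jh$ is a submersion as a function of the added polynomials. The same argument shows that polynomials without constant or linear terms produce every variation of $Jh$ that has no terms $1,x,W,z$.

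With such polynomials any loop map fixes the origin. By (8), its factor there is

$$\prod_{i=1}^4 g(a_i,\omega_i)/g(a_i,\omega_{i-1}).$$

At the degenerate loop, the differential of this product is a nonzero multiple of $da_1-da_2+da_3-da_4$. So the product equals 1 along a smooth curve of centers that leaves the degenerate loop with velocities $(1,2,4,3)$ for the actions and $(1,1,2)$ for $\omega_1,\omega_2,\omega_3$. Along this curve $Jh$ has no terms $1,x,W,z$, by (2). The implicit function theorem gives polynomials without constant or linear terms for which $Jh=0$.

Take equally spaced parameters of the curve in $[1/k_0,\,1.1/k_0]$, one for each label. The centers are then separated as required. The polynomial $\beta^2(tW+h^0)\circ D_\beta^{-1}$ has coefficients $O(\sigma/\beta)=O(Q^{-37})$. By the submersion property, a further change of that size in the added polynomials makes $Jh$ equal to it. Now apply (4). $\diamondsuit$

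Let $V_0$ equal the payoffs of these blocks on the squares $|x|,|y|\le\gamma$. Let it equal $-1$ outside the squares twice as large, and a smooth convex combination of the two in between.

**Lemma 13** *Every $V$ close enough to $V_0$ in $C^5$ admits a prior as in Proposition 3.*

**Proof:** Since $\beta^2=Q^{-20}\varepsilon_{k_0}$, the loop maps of $V$, conjugated by $D_\beta$, agree on the unit ball with a kit of level $k_0$. Fix $K>k_0$, apply Lemma 11, and transport the graph and the paths by $D_\beta$.

We first define a multiplier. Along each loop, carry the graph over $|x|\le\beta$ forward to $a_1,a_2,a_3$, and backward to $a_4$. For the payoff $-\frac12(x-y)^2$, relation (7) sends the graph of the zero function to itself, with $y=x$. So we obtain graphs of functions $q$ on short intervals, on which $y,q,q'$ are $O(Q^{-37})$ and $q''=o(1)$. Along the way, horizontal distances change by factors $1+o(1)$.

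Extend each function affinely, and cut it off within distance $\gamma$ of its center. This gives one function $q$ on $A$, with $q=O(Q^{-37})$ and $q',q''=o(1)$. Put

$$p(\omega)=\max_a\,[V(a,\omega)+q(a)g(a,\omega)].\tag9$$

Each move of a path joins two points $\xi$ and $F\xi$, where $F$ is a loop map. Following $\xi$ around the loop gives states $\omega^0,\dots,\omega^4$ and actions $a^1,\dots,a^4$. All four action triples lie on the graph of $q$. For $a^4$, this is because $F\xi$ lies on the original graph.

Take one of these states, with its triple $(x,w,z)$. In every block over that state, $V+qg$ is strictly concave on $|y|\le\gamma$, and by (7) it has a critical point with value $z$. For $\omega^0$ and $\omega^4$ this covers the first and last blocks of all the loops, by the definition of $q$. At all other actions $V+qg\le-\gamma^2/4<z$. Hence the pairs $(a^i,\omega^{i-1})$ and $(a^i,\omega^i)$ all attain the maximum in (9).

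Let $m_0$ be the mass of $\xi$. Define $m_1,\dots,m_4>0$ and the pools $\pi_i$ by

$$m_{i-1}g(a^i,\omega^{i-1})+m_ig(a^i,\omega^i)=0,\qquad\pi_i=m_{i-1}\delta_{(a^i,\omega^{i-1})}+m_i\delta_{(a^i,\omega^i)}.$$

Each pool satisfies the receiver's constraint in G. By (8), $m_4$ is the mass of $F\xi$. The state marginal of $\pi_1-\pi_2+\pi_3-\pi_4$ is $m_0\delta_{\omega^0}-m_4\delta_{\omega^4}$.

For each forward move, add $\Lambda(\pi_1+\pi_3)$ to a measure $\pi^+$ and $\Lambda(\pi_2+\pi_4)$ to a measure $\pi^-$. For each backward move, do the opposite. By Lemma 11(i) there are at most $1/\Lambda$ moves. The two measures have the following properties.

- Their state marginals differ only at the ends of paths, and so by $O(2^{-K})$ in total variation.
- These marginals give mass at most $C(r+\Lambda)$ to any interval of length $r$, with $C$ independent of $K$.
- The actions within $\gamma$ of the first action of the plain loop have mass at least $1/2$ under $\pi^+$, and $O(Q^{-1/2})$ under $\pi^-$.

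Let $K\to\infty$ along a subsequence on which $\pi^\pm$ converge weakly and $q$ converges uniformly. After normalization, the limits have a common state marginal $\mu$ with bounded density, and different action marginals. Both are feasible, and both satisfy $\int V\,d\pi^\pm=\int p\,d\mu$. For any feasible $\pi$,

$$\int V\,d\pi=\int(V+qg)\,d\pi\le\int p\,d\mu.$$

So both limits are solutions. $\diamondsuit$

## 6 Conclusion

By Lemma 6, the complement of $\mathcal T$ contains almost every quintic perturbation of any bounded upper semicontinuous payoff, and it meets each $C^r(\Omega)$ in a dense $G_\delta$ set. With Lemma 4, this proves Proposition 1. Sets of dimension at most $2d-1$ are null when $n\ge2d$, so Lemmas 7 and 9 prove Proposition 2. Lemma 13 proves Proposition 3.

Two questions remain open here. We do not settle problem G when $2\le d\le n<2d$. Nor do we show that the priors in Proposition 3 can be given continuous positive densities.
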